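# Limits of the Efficient Determination Criterion for explosive BEKK-GARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized likelihood criteria identify the order of a vector autoregression whether or not it is explosive. For BEKK multivariate GARCH models, Resende and Dorea studied the Efficient Determination Criterion (EDC) under stationarity. This work determines how far stationarity can be relaxed for a Gaussian BEKK-GARCH(1,1) process of dimension $m\ge2$, with one term per lag, generic coefficients and a stable GARCH matrix. The candidate models have sufficiently large compact parameter sets, with intercepts bounded below. Such a process has a deterministic exponential growth rate $\lambda\ge0$. We prove that some $o(n)$ penalty is strongly consistent for every upper bound on the order if and only if $\lambda=0$. When $\lambda>0$, the model of the true order exceeds the true log-likelihood by only $o(n)$. For any $\eta>0$, a pure ARCH model with enough lags, although false, eventually exceeds it by at least $((m^2-1)\lambda-\eta)n$. For $m=2$, the constant $3\lambda$ is optimal.

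## 1. Introduction

Order identification by penalized likelihood goes back to the criteria of Akaike [1] and Schwarz [20]. Hannan & Quinn [9] found that, for stationary autoregressions, the smallest strongly consistent penalty has order $\log\log n$. Zhao et al. [22] treated the penalty sequence $c_n$ as a free choice for Markov chains, under the name Efficient Determination Criterion.

Resende & Dorea [18] extended the EDC to partially nested models. They gave conditions for strong consistency when $c_n/\log\log n\to\infty$ and $c_n/n\to0$, and applied them to stationary BEKK-GARCH processes with sixteen moments. Later, Kengne [11, 12] obtained consistency for stationary causal time series under weaker moment conditions, together with lower bounds of order $\log\log n$ on the penalty.

In related problems, stationarity has turned out to be unnecessary. Nielsen [17] showed that penalties with $c_n/\log n\to\infty$ and $c_n/n\to0$ identify the order of a vector autoregression even when it has explosive roots. For univariate GARCH models, quasi-likelihood estimators of the dynamic coefficients remain consistent in the explosive case [4, 7, 10].

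In this work, we show that explosive BEKK-GARCH models behave differently. Under conditions C1–C3 below, and with a large enough bound on the ARCH order, every penalty $c_n=o(n)$ eventually selects a wrong order. We also prove that explosiveness is the only obstruction under these conditions. We know of no earlier result on order selection for explosive multivariate GARCH processes.

The failure is caused by making the fitted covariance nearly singular at a few observations. This device is due to Kiefer & Wolfowitz [13] for normal mixtures, where Tanaka & Takemura [21] studied exponentially small lower bounds on the scales. Here the lower bound on the intercept is fixed, but it becomes exponentially small relative to the data. The difficulty is that a BEKK model has no spare mixture component to assign to one observation. The coefficients that create the singularities must also fit the rest of the sample.

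Section 2 fixes the terminology, and Section 3 states the results for BEKK-GARCH models. The theorems are proved in the appendices.

## 2. General framework

Following [18], order $\mathbb N^2$ coordinatewise and consider parameter sets with $\Theta_k\subseteq\Theta_{k'}$ for $k\le k'$. Let $L_n(\theta)$ be the likelihood of $n$ observations and $\theta_0$ the true parameter. The order $r$ of the process is the least $k$ whose model contains it.

**Definition 1.** Given $K\ge r$ and positive numbers $c_n$, the EDC estimator is
$$\hat r=\operatorname*{argmin}_{k\le K}\mathrm{EDC}(k),\qquad \mathrm{EDC}(k)=-\max_{\theta\in\Theta_k}\log L_n(\theta)+c_n\gamma(k),$$
where $\gamma(k)=\dim\Theta_k$. The *gain* of order $k$ is
$$\Lambda_n(k)=\max_{\theta\in\Theta_k}\log L_n(\theta)-\log L_n(\theta_0).$$

Thus $\Lambda_n(r)\ge0$ and
$$\mathrm{EDC}(k)-\mathrm{EDC}(r)=\Lambda_n(r)-\Lambda_n(k)+c_n(\gamma(k)-\gamma(r)).\tag{1}$$

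The argument of [18] has two parts. For $k>r$, the difference $\Lambda_n(k)-\Lambda_n(r)$ is shown to be $O(\log\log n)$. For $k\not\ge r$, their Assumption A5 makes this difference negative and of order $n$. In the explosive case, we shall find it positive and of order $n$ for orders of both kinds.

## 3. BEKK-GARCH order estimation without stationarity

The BEKK model is due to Engle & Kroner [6]. Its ergodicity was studied by Boussama et al. [2], and its likelihood theory by Comte & Lieberman [5]. For its pure ARCH version, stationarity conditions based on a Lyapunov exponent are given in [15].

We take $m\ge2$ and one term per lag, which is the case $N=1$ of [18]. For $k=(k_1,k_2)$ and $\theta=(C,A_1,\dots,A_{k_2},B_1,\dots,B_{k_1})$, put
$$H_t(\theta)=C+\sum_{l=1}^{k_2}A_lX_{t-l}X_{t-l}'A_l'+\sum_{l=1}^{k_1}B_lH_{t-l}(\theta)B_l',\qquad t\ge1,$$
with $X_t=0$ and $H_t(\theta)=0$ for $t\le0$. Writing $\varphi(\cdot;\Sigma)$ for the $\mathcal N(0,\Sigma)$ density, set
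$$L_n(\theta)=\prod_{t=1}^n\varphi(X_t;H_t(\theta)).$$
Omitting the first few factors, as in [18], changes each gain by an almost surely bounded amount.

Fix $R>1$. The set $\Theta_k$ is defined by
$$R^{-1}I\preceq C\preceq RI,\qquad \|A_l\|,\|B_l\|\le R,\qquad \det\Big(I-\sum_lz^lB_l\otimes B_l\Big)\ne0\ \text{ for }|z|<1,$$
where $\preceq$ is the semidefinite order and $\|\cdot\|$ the operator norm. These sets are compact and keep $\det C$ away from zero, as in conditions B1 and B2 of [18].

The observations are $X_t=H_t^{1/2}\varepsilon_t$. Here the $\varepsilon_t$ are independent $\mathcal N(0,I_m)$ vectors, $H_t=H_t(\theta_0)$, and $\theta_0=(C_0,A_0,B_0)$ has one lag of each kind. Put $\Phi_l=B_0^{l-1}A_0$ for $l\ge1$. We assume the following.

**C1.** The matrices $A_0$ and $B_0$ are invertible, and the spectral radius satisfies $\rho(B_0)<1$.

**C2.** There is $p\ge1$ such that, for every $x\ne0$, the vectors $Wx$ span $\mathbb R^m$ as $W$ ranges over the products of exactly $p$ factors from $\{A_0,B_0\}$.

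**C3.** $R^{-1}I\prec C_0\prec RI$, $\|B_0\|<R$ and $\sup_l\|\Phi_l\|<R$.

Given C1 and $C_0\succ0$, condition C3 only asks that $R$ be large.

Condition C2 is a real version of primitivity for positive maps [19]. It holds outside a proper algebraic set of pairs $(A_0,B_0)$. To see this, it suffices to exhibit one pair whose products of some fixed length span all matrices. Let $A$ have all entries equal to one, and let $B$ be positive diagonal with distinct ratios $b_i/b_j$, $i\ne j$. By a Vandermonde argument, the span of the $B^iAB^{m^2-1-i}$, $0\le i<m^2$, contains every off-diagonal matrix unit and an invertible diagonal matrix. Products of length $2m^2$ therefore span all matrices.

Since no $\Phi_l$ vanishes, $H_t$ depends on every past observation. If $k_1=0$ or $k_2=0$, then $H_t(\theta)$ depends on at most $k_2$ of them. Hence the order is $r=(1,1)$. Write
$$M_n=1+\max_{t\le n}|X_t|^2.$$

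**Theorem 1.** *Under C1–C3, there is a constant $\lambda\ge0$ such that the following hold almost surely.*

*(i) $t^{-1}\log|X_t|\to\lambda$.*

*(ii) For every $k$, $\limsup_n\Lambda_n(k)/\log(nM_n)<\infty$.*

*(iii) If $\lambda=0$ and $k\not\ge r$, then $\limsup_n\Lambda_n(k)/n<0$.*

We call the process *explosive* when $\lambda>0$. The stationarity condition of [18] gives $\sup_tE|X_t|^2<\infty$, and hence $\lambda=0$ and $\log M_n=O(\log n)$.

For explosive examples, let $a$ and $b$ be the smallest singular values of $A_0$ and $B_0$. Then $\operatorname{tr}H_{t+1}\ge a^2|X_t|^2+b^2\operatorname{tr}H_t$. Given the past, $|X_t|^2/\operatorname{tr}H_t$ is a convex combination of squared standard normal variables. Concavity of the logarithm and the martingale strong law give
$$2\lambda\ge E\log(a^2\xi^2+b^2),\qquad \xi\sim\mathcal N(0,1).$$
The right side is Nelson's univariate exponent [16]. It is positive for $a^2=0.1$ and $b^2=0.92$, because $\log(1+x)\ge x-x^2/1.84$ for $x\ge-0.08$. So, for every $m\ge2$ and $R>1$, the explosive parameters satisfying C1–C3 contain a nonempty open set. A bivariate example is
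$$C_0=I,\qquad A_0=\sqrt{0.1}\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B_0=\sqrt{0.92}\,I.$$

The main result is the following lower bound.

**Theorem 2.** *Assume C1–C3 and $\lambda>0$. For every $\eta>0$ there is $q$ such that, for all $k\ge(0,q)$,*
$$\liminf_{n\to\infty}\frac{\Lambda_n(k)}n\ge(m^2-1)\lambda-\eta\qquad a.s.$$

By Theorem 1, the order $n$ cannot be exceeded. The next theorem shows that the model of the true order has no such gain, and that the constant is sharp in dimension two.

**Theorem 3.** *Assume C1–C3 and $\lambda>0$.*

*(i) $\Lambda_n(r)/n\to0$ a.s.*

*(ii) If $m=2$, then $\limsup_n\Lambda_n(k)/n\le3\lambda$ a.s. for every $k$.*

*(iii) For each sufficiently large $k_2$ there is $\eta>0$ such that, a.s. for all large $n$, every maximizer of $L_n$ on $\Theta_{(1,k_2)}$ has a matrix $\hat B_1$ with smallest singular value below $e^{-\eta n}$.*

Since $B_0$ is invertible, part (iii) says that enough superfluous ARCH lags make the maximum likelihood estimator inconsistent in a correctly specified model.

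**Corollary 1.** *Assume C1–C3.*

*(a) If $\lambda=0$, then $\hat r\to r$ a.s. for every $K\ge r$, provided that $c_n/n\to0$ and $c_n/\log(nM_n)\to\infty$ a.s. Deterministic sequences with these properties exist.*

*(b) If $\lambda>0$, there is $q$ such that, for every $K\ge(1,q)$ and every $c_n=o(n)$, almost surely $\hat r\ne r$ for all large $n$.*

*Proof.* Consistency in (a) follows from (1) and Theorem 1. Since $\log(nM_n)/n\to0$ a.s., we can choose increasing integers $n_j$ with
$$P\Big(\sup_{n\ge n_j}\log(nM_n)/n>j^{-2}\Big)\le2^{-j}.$$
Then $c_n=n/j$ for $n_j\le n<n_{j+1}$ has the required properties.

In (b), Theorems 2 and 3(i) give $\mathrm{EDC}(0,q)<\mathrm{EDC}(r)$ for all large $n$. ∎

**Corollary 2.** *Fix $m\ge2$ and $R>1$. For every deterministic positive sequence $c_n$, there are a process satisfying C1–C3 and a bound $K\ge r$ for which $P(\hat r=r)\not\to1$.*

*Proof.* If $c_n=o(n)$, apply Corollary 1(b).

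Otherwise, $c_n\ge\eta n$ along a subsequence, for some $\eta>0$. Take any parameter satisfying C1–C3 and replace $A_0$ by $\tau A_0$, with $\tau$ small. Then $E|X_t|^2$ is bounded uniformly in $t$ and in small $\tau$. Hence $\lambda=0$ and $\Lambda_n(r)=o(n)$.

For $\theta=(C_0,B_0)\in\Theta_{(1,0)}$, the matrix $H_t-H_t(\theta)$ is positive semidefinite with mean $O(\tau^2)$. So $D=\log L_n(\theta_0)-\log L_n(\theta)$ has mean $O(\tau^2n)$. Since $Ee^{-D}=1$, we have $ED^+\le ED+1$. For small $\tau$ and large $n$, Markov's inequality gives $P(D\le\eta n/2)\ge1/2$. By (1), the order $(1,0)$ is then preferred to $r$ with probability at least $1/2-o(1)$ along the subsequence. ∎

The proof of Theorem 2 rests on a fact of projective geometry: a linear map can send $m+1$ lines in general position to any other $m+1$ such lines. We select $m+1$ times $s$ close to $n$ and perturb each $\Phi_l$ slightly, so that it sends $X_{s-l}$ onto the line through $X_s$. At these times the fitted covariance has $m-1$ bounded eigenvalues, while all the true eigenvalues are about $e^{2\lambda n}$. The resulting gain is $(m+1)(m-1)\lambda n$. Most of the work goes into showing that these data-dependent coefficients cost little at the other times. For this we use the following inequality.

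**Theorem 4 (Brudnyi & Ganzburg [3]).** *Let $V\subset\mathbb R^N$ be a convex body, $E\subseteq V$ a set of positive Lebesgue measure, and $g$ a real polynomial of degree at most $d$. Then*
$$\sup_V|g|\le(4N|V|/|E|)^d\sup_E|g|.$$

## 4. Conclusion

For Gaussian BEKK-GARCH(1,1) processes satisfying C1–C3, the existence of a sublinear penalty that is consistent for every $K$ is equivalent to subexponential growth. Compact parameter sets and a lower bound on the intercept do not protect the criterion beyond that point.

The number of lags in Theorem 2 depends on the process, and the value supplied by our proof is very large. We have not determined the smallest bound $K$ at which the criterion fails, nor the exact gain for $m\ge3$. The penalties in Corollary 1(a) are not claimed to be minimal.

## Appendix A. Proof of Theorem 1

Throughout the appendices, *eventually* means almost surely for all large $n$. The letter $c$ denotes positive constants that may change from line to line. They may depend on $\theta_0$, $R$ and the orders, but not on $n$, $t$ or the fitted parameter. We write $\lambda_{\min}$ and $s_{\min}$ for the smallest eigenvalue and singular value, and put $b=s_{\min}(B_0)\in(0,1)$.

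Let
$$\mathcal Z=\{(u,G):0\le u\le1/\operatorname{tr}C_0,\ G\succeq0,\ \operatorname{tr}G=1\}.$$
For $z=(u,G)$, let $P_z$ be the law of the process
$$G_1=G,\qquad X_t=G_t^{1/2}\varepsilon_t,\qquad G_{t+1}=uC_0+A_0X_tX_t'A_0'+B_0G_tB_0'.$$
Then $Z_t=(u,G_t)/\operatorname{tr}G_t$ is a Feller Markov chain on the compact set $\mathcal Z$. Up to a constant scale factor, the observed process is of this form. We denote its law by $P$.

Let $\mathcal F_t=\sigma(Z_1,\varepsilon_1,\dots,\varepsilon_t)$. Put $\kappa_t=\operatorname{tr}G_t/\lambda_{\min}(G_t)$, and write $\kappa(z)$ for $\kappa_1$. The recursion gives
$$b^2\le\frac{\operatorname{tr}G_{t+1}}{\operatorname{tr}G_t}\le c(1+|\varepsilon_t|^2),\qquad\lambda_{\min}(G_{t+1})\ge b^2\lambda_{\min}(G_t).\tag{A.1}$$

**Lemma 1.** *Let $p_1=(m-1)p$.*

*(i) $\sup_zP_z(\kappa_{p_1+1}>L)\to0$ as $L\to\infty$.*

*(ii) For every $j\ge1$ there is $c$ such that $\sup_tE_z\kappa_t^j\le c\,\kappa(z)^j$ for all $z$. Moreover, $\int\kappa^jd\pi<\infty$ for every invariant probability $\pi$.*

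*Proof.* We first show that $G_{p_1+1}\succ0$ a.s. This is clear when $u>0$. When $u=0$, the ranges $E_t$ of $G_t$ satisfy $E_{t+1}=B_0E_t+\mathbb RA_0X_t$, and $X_t$ is conditionally a nondegenerate Gaussian vector on $E_t$. So the dimension never decreases, and it increases a.s. unless $A_0E_t\subseteq B_0E_t$. If it stays constant for $p$ steps, then $WE_t\subseteq E_{t+p}$ for every product $W$ of length $p$. By C2, this forces $E_{t+p}=\mathbb R^m$. Full rank is therefore reached within $p_1$ steps.

The continuous functions $z\mapsto E_z(1-L/\kappa_{p_1+1})^+$ decrease to zero as $L\to\infty$. Dini's theorem gives (i).

By (A.1), $\kappa_{t+1}\le c(1+|\varepsilon_t|^2)\kappa_t$. For large $L$, the Cauchy–Schwarz inequality and (i) give
$$E_z\kappa_{p_1+1}^j\le L^j+c\,\kappa(z)^jP_z(\kappa_{p_1+1}>L)^{1/2}\le L^j+\tfrac12\kappa(z)^j.$$
Iteration proves the first part of (ii). An invariant $\pi$ is carried by $\{\kappa<\infty\}$, and for all $i$ and $x$,
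$$\int\min(\kappa^j,x)\,d\pi\le\int\min(2L^j+2^{-i}\kappa^j,x)\,d\pi.$$
Let $i\to\infty$ and then $x\to\infty$. ∎

By the Borel–Cantelli lemma, both under $P$ and under any stationary law of the chain,
$$\max_{t\le n}(\kappa_t+|\varepsilon_t|)=n^{o(1)}\qquad a.s.\tag{A.2}$$

The next lemma uses invariant measures in the manner of Furstenberg & Kifer [8]. Comparison with a recursion without intercept is familiar from the univariate case [7, 10].

**Lemma 2.** *There is $\lambda\ge0$ such that $t^{-1}\log\operatorname{tr}H_t\to2\lambda$, $P$-a.s. If $\lambda>0$, there is an ergodic invariant probability $\pi$, carried by $\{u=0\}$, such that $Q=\int P_z\,\pi(dz)$ has the following properties.*

*(i) $t^{-1}\log\operatorname{tr}G_t\to2\lambda$, $Q$-a.s.*

*(ii) $\sum_{t\ge1}|\log\varphi(X_t;H_t)-\log\varphi(X_t;G_t)|<\infty$, $Q$-a.s.*

*(iii) $P\ll Q$, as laws of $(X_t)_{t\ge1}$.*

*Proof.* The function $\psi(z)=E_z\log\operatorname{tr}G_2$ is continuous. The martingale strong law gives
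$$\log\operatorname{tr}H_{n+1}=\sum_{t\le n}\psi(Z_t)+o(n).$$
Applied to a countable dense set of continuous functions, it also shows that a.s. every limit point of the empirical measures of $(Z_t)$ is invariant. If $\int\psi\,d\pi\le0$ for all invariant $\pi$, the first assertion holds with $\lambda=0$, because $H_t\succeq C_0$.

Otherwise, some ergodic $\pi$ has $\int\psi\,d\pi=2\lambda>0$. The ergodic theorem gives (i). The first coordinate of $Z_t$ is stationary and tends to zero, so $\pi(u=0)=1$. By (A.2), we can choose $z^*=(0,G^*)$ with $G^*\succ0$ such that all eigenvalues of $G_t$ are $e^{2\lambda t+o(t)}$, $P_{z^*}$-a.s.

Let $G_t^z$ denote the recursion started from $z$ and run on a given data sequence. Since $\rho(B_0)<1$,
$$\|G_t^z-G_t^{z^*}\|+\|G_t^z-H_t\|\le c\tag{A.3}$$
for all $z$, $t$ and data. For fixed $L$, put
$$\Xi_L=\sum_{t\ge1}\ \sup_{\kappa(z)\le L}\big|\log\varphi(X_t;G_t^z)-\log\varphi(X_t;G_t^{z^*})\big|.$$
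Under $P_{z^*}$ each term is finite, and for large $t$ it is $O\big((1+|\varepsilon_t|^2)/\lambda_{\min}(G_t^{z^*})\big)$. Hence $\Xi_L<\infty$ a.s. For $\kappa(z)\le L$, the inequality
$$P_z(E)\ge E_{z^*}\big(e^{-\Xi_L}1_E\big)$$
holds for events depending on finitely many observations, and thus for all events of the data sequence.

Together with (A.3), this bounds $P_z(t^{-1}\log\operatorname{tr}G_t\to2\lambda)$ away from zero, uniformly on $\{\kappa\le L\}$. By Lemma 1 and Fatou's lemma, $\liminf\kappa_t<\infty$, $P$-a.s. The Markov property and Lévy's zero–one law now give $t^{-1}\log\operatorname{tr}H_t\to2\lambda$, $P$-a.s.

The estimate used for $\Xi_L$ also proves (ii). Finally, $\lambda_{\min}(H_t)$ is now known to grow exponentially under $P$, so the comparison can be reversed. For every $z$ with $\kappa(z)<\infty$, it gives $P_z(E)\ge E_P(e^{-\Xi}1_E)$ with $\Xi<\infty$, $P$-a.s. Thus $P\ll P_z$, which implies (iii). ∎

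Since $|\varepsilon_t|\ge t^{-2}$ for all large $t$, Lemma 2 and (A.2) show that, $P$-a.s.,
$$\log\operatorname{tr}H_t,\quad\log\lambda_{\min}(H_t),\quad\log|X_t|^2,\quad\log M_t\quad\text{are all }\ 2\lambda t+o(t).\tag{A.4}$$

For a predictable sequence $\Sigma=(\Sigma_t)$ of positive definite matrices, put
$$\ell_t(\Sigma)=\log\varphi(X_t;\Sigma_t)-\log\varphi(X_t;H_t).$$
The next two lemmas use the net and affinity method of Le Cam [14].

**Lemma 3.** *Fix $k$. For $\theta\in\Theta_k$ and $T\subseteq\{1,\dots,n\}$ with $|T|\le3$, let*
$$\Delta_n(\theta,T)=\log n+\max_{t\le n,\ t\notin T}\log^+\frac{M_t}{\lambda_{\min}(H_t(\theta))}.$$
*Eventually, for all such $\theta$ and $T$, and for $\beta\in\{1,2\}$,*
$$\sum_{t\le n,\ t\notin T}\ell_t(\beta H(\theta))\le c\,\Delta_n(\theta,T).$$

*Proof.* The companion matrix of $(B_l\otimes B_l)_l$ has bounded norm and spectral radius at most one. By Schur triangularization, its powers grow at most polynomially, uniformly on $\Theta_k$. Solving the recursion, and telescoping differences of powers, we obtain for $t\le n$ and $n\ge2$
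$$\|H_t(\theta)\|\le n^c\big(1+M_t\max_l\|A_l\|^2\big),\qquad\|H_t(\theta)-H_t(\tilde\theta)\|\le n^cM_t|\theta-\tilde\theta|.\tag{A.5}$$

For each integer $j\ge\log n$, take a net in $\Theta_k$ of mesh $e^{-j}n^{-c-1}$. Let $\mathcal S_{n,j}$ consist of the sequences $(1-1/n)^{-1}H(\tilde\theta)$ with $\tilde\theta$ in this net. It has at most $e^{cj}$ members. If $\Delta_n(\theta,T)\le j$, then some $\Sigma\in\mathcal S_{n,j}$ satisfies
$$H_t(\theta)\preceq\Sigma_t\preceq\tfrac{n+1}{n-1}H_t(\theta)\qquad(t\le n,\ t\notin T).$$
Consequently,
$$\sum_{t\le n,\ t\notin T}\ell_t(\beta H(\theta))\le2m+\sum_{t\le n,\ t\notin T}\ell_t(\beta\Sigma).\tag{A.6}$$

For fixed $(\Sigma,T,\beta)$, the exponential of the last sum has mean one. There are at most $e^{c'j}$ such triples. The probability that one of these sums exceeds $(c'+2)j$, for some $j\ge\log n$, is therefore $O(n^{-2})$. Apply the Borel–Cantelli lemma and take $j=\lceil\Delta_n(\theta,T)\rceil$. ∎

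**Lemma 4.** *Fix $q\ge0$. There are $c>0$ and $n_0$ such that, whenever each $\Sigma_t$ is a function of $X_{t-1},\dots,X_{t-q}$ only,*
$$E\exp\Big(\tfrac14\sum_{t\le n}\ell_t(\Sigma)\Big)\le e^{-cn}\qquad(n\ge n_0).$$

*Proof.* Let $a_t=\int\sqrt{\varphi(x;H_t)\varphi(x;\Sigma_t)}\,dx\le1$. The variable $\prod_{t\le n}e^{\ell_t(\Sigma)/2}/a_t$ has mean one. By Cauchy–Schwarz, the expectation in the lemma is at most $(E\prod_{t\le n}a_t)^{1/2}$. It thus suffices to prove
$$E(1-a_t\mid\mathcal F_{t-\tau})\ge c\qquad\text{for }t\ge\tau:=q+p_1+2.$$

Put $s=t-q-1$. By Lemma 1(i), for a suitable $L$, the event $\kappa_s\le L$ has probability at least $1/2$ given $\mathcal F_{t-\tau}$. On this event, condition on $\mathcal F_{s-1}$ and rescale so that $\operatorname{tr}H_s=1$.

Write $x=X_s$ and $y=(X_{s+1},\dots,X_{t-1})$. On $\{|x|\le2,\ |y|\le1\}$, the matrices $H_s,\dots,H_t$ lie in a fixed compact set of positive definite matrices. The conditional density of $(x,y)$ is therefore bounded below there.

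For $|x|\le1/4$, replacing $x$ by $x+e_1$ changes $H_t$ by
$$\Phi_{q+1}\big[(x+e_1)(x+e_1)'-xx'\big]\Phi_{q+1}',$$
whose norm is bounded below. The two corresponding normal laws are thus separated in Hellinger distance. The replacement does not change $\Sigma_t$. By the triangle inequality, the two values of $1-a_t$ have sum at least $c$. Integrating over $(x,y)$ completes the proof. ∎

Part (i) of Theorem 1 is contained in (A.4). Part (ii) follows from Lemma 3, since $\Delta_n(\theta,\emptyset)\le\log(RnM_n)$.

For (iii), let $\lambda=0$, $k\not\ge r$ and $j=\lceil\eta n\rceil$. Eventually, (A.6) applies with $T=\emptyset$ to every $\theta\in\Theta_k$. Lemma 4, with $q=k_2$, applies to every member of $\mathcal S_{n,j}$. For small $\eta>0$, Markov's inequality and a union bound give $\Lambda_n(k)\le2m-\eta n$ eventually. This proves Theorem 1.

## Appendix B. Proof of Theorem 2

Put $U_t=X_t/(\operatorname{tr}G_t)^{1/2}$. For the observed process, this means $X_t/(\operatorname{tr}H_t)^{1/2}$. Note that $|U_t|\le|\varepsilon_t|$.

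**Lemma 5.** *Let $g_1,\dots,g_J$ be polynomials of degree at most $d$ on $(\mathbb R^m)^h$, each with $\sup|g_j|\ge1$ on $[-1,1]^{mh}$. Let $Y_j$ be the value of $g_j$ at $h$ of the vectors $U_t$, where the $hJ$ times used are deterministic and distinct. Then*
$$P_z\Big(\max_j|Y_j|\le x\Big)\le c\,\kappa(z)^c\,x^{J/(2d)},\qquad0<x<1.$$
*The constant depends on $h,d,J$, but not on the times or the polynomials.*

*Proof.* Let $L\ge1$. By Lemma 1, the probability that $\kappa_t>L$ or $|U_t|>L$ at one of the times is at most $c\,\kappa(z)^cL^{-2mhJ}$.

When $\kappa_t\le L$, the conditional density of $U_t$ is at most $L^{m/2}$. Conditioning successively, from the latest time to the earliest, bounds the remaining probability by
$$L^{mhJ/2}\prod_j\big|\{|g_j|\le x\}\cap[-L,L]^{mh}\big|.$$
By Theorem 4, this is at most $cL^{3mhJ/2}x^{J/d}$. Choose $L=x^{-1/(3mhd)}$. ∎

For the rest of this appendix we work under $Q$. By Lemma 2, it is enough to prove Theorem 2 under $Q$, with $\varphi(X_t;G_t)$ in place of $\varphi(X_t;H_t)$. The sequence $(Z_t,\varepsilon_t)$ is stationary and ergodic.

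Fix $q\ge q_1:=20m^4(m+4)(m+2)^2$. Let $\mathcal A$ be a compact neighbourhood of $\Phi=(\Phi_1,\dots,\Phi_q)$ consisting of tuples of invertible matrices of norm at most $R$. For $t>q$ and $A=(A_1,\dots,A_q)\in\mathcal A$, define
$$S_t=\sum_{l=1}^q\Phi_lX_{t-l}X_{t-l}'\Phi_l',\qquad\sigma_t(A)=\lambda_{\min}\Big(\sum_{l=1}^qA_lU_{t-l}U_{t-l}'A_l'\Big),$$
$$V_t=\max_{0\le i,j\le q}\frac{(1+|\varepsilon_{t-i}|^2)\operatorname{tr}G_{t-i}}{\lambda_{\min}(G_{t-j})}.$$
By (A.1), $V_t$ is at most $\kappa_{t-q}$ times a polynomial in $|\varepsilon_{t-q}|,\dots,|\varepsilon_t|$. It therefore has all moments, and $\max_{t\le n}V_t=n^{o(1)}$ a.s.

We shall use two elementary bounds. First,
$$\frac{|X_t|^2}{\lambda_{\min}\big(\sum_lA_lX_{t-l}X_{t-l}'A_l'\big)}\le\frac{V_t}{\sigma_t(A)}.\tag{B.1}$$
Second, $\lambda_{\min}\ge\det/\operatorname{tr}^{m-1}$ for positive semidefinite matrices. So, for distinct lags $l_1,\dots,l_m$,
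$$\sigma_t(A)\ge cV_t^{1-m}\det(A_{l_1}U_{t-l_1},\dots,A_{l_m}U_{t-l_m})^2.\tag{B.2}$$

**Lemma 6.**

*(i) For $A\in\mathcal A$, $E(\sigma_t(A)^{-2}\mid\mathcal F_{t-q-1})\le c\,\kappa_{t-q}^c$.*

*(ii) The number $\omega_q=E(X_t'S_t^{-1}X_t)-m$ is finite and tends to zero as $q\to\infty$.*

*(iii) Eventually, for all $A\in\mathcal A$,*
$$\sum_{q<t\le n}\sigma_t(A)^{-2}\,1\{\sigma_t(A)\ge n^{-1/4}\}\le cn.$$

*Proof.* (i) Take $J=18m$ disjoint groups of $m$ lags. The corresponding determinants $Y_j$ in (B.2) are polynomials of degree $m$. Their suprema on the unit cube are bounded below uniformly on $\mathcal A$. Lemma 5, started from $Z_{t-q}$, gives
$$Q\Big(\max_j|Y_j|\le x\ \Big|\ \mathcal F_{t-q-1}\Big)\le c\,\kappa_{t-q}^cx^9.$$
Hence $(\max_j|Y_j|)^{-8}$ has conditional mean at most $c\,\kappa_{t-q}^c$. Now use (B.2) and Cauchy–Schwarz.

(ii) Finiteness follows from (i) and (B.1). Extend the stationary sequence to negative times. We have $G_t-S_t=B_0^qG_{t-q}B_0'^q$, and $\operatorname{tr}G_{t-q}/\operatorname{tr}G_t\to0$ a.s. as $q\to\infty$, by the ergodic theorem. So $X_t'S_t^{-1}X_t$ decreases to $|\varepsilon_t|^2$, and dominated convergence applies.

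(iii) Fix $\tilde A\in\mathcal A$, and put
$$W_t=\min\big(\sigma_t(\tilde A)^{-2},4\sqrt n\big),\qquad\mu_t=E(W_t\mid\mathcal F_{t-q-1}).$$
Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\big(\sum(W_t-2\mu_t)/(4\sqrt n)\big)$ is a supermartingale along each residue class of $t$ modulo $q$. Thus, except with probability $qe^{-\sqrt n/4}$,
$$\sum_{q<t\le n}W_t\le qn+c\sum_{t\le n}\kappa_t^c.$$
Eventually this holds simultaneously on a $1/n$-net of $\mathcal A$. By the ergodic theorem, the right side is eventually at most $cn$.

The smallest singular value $\sigma_t(A)^{1/2}$ changes by at most $n^{-1+o(1)}$ when $A$ is replaced by its nearest net point $\tilde A$. If $\sigma_t(A)\ge n^{-1/4}$, the ratio $\sigma_t(\tilde A)/\sigma_t(A)$ therefore lies in $[1/2,2]$. This gives $\sigma_t(A)^{-2}\le4W_t$. ∎

The next lemma constructs the fitted coefficients. They degenerate at $m+1$ chosen times and at no other time after $q$.

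**Lemma 7.** *Fix a sufficiently small $\delta>0$. Eventually there are distinct times $s_0,\dots,s_m\le n$, with $s_i/n\to1$, and a tuple $A\in\mathcal A$ with $\max_l\|A_l-\Phi_l\|\le\delta$, such that:*

*(i) $A_lX_{s_i-l}\in\mathbb RX_{s_i}$ for all $i$ and $l$, and $|A_1U_{s_i-1}|\ge1/2$;*

*(ii) $\sigma_t(A)\ge n^{-1/4}$ for every other $t\in(q,n]$.*

*Proof.* Let $e_1,\dots,e_m$ be the standard basis and $e_0=e_1+\dots+e_m$. Suppose that any $m$ of the vectors in $x=(x_0,\dots,x_m)$ are independent. Write $x_0=\sum_{i\ge1}\alpha_ix_i$, and let $F(x)$ be the matrix with columns $\alpha_ix_i$. Then $F(x)$ is invertible and continuous in $x$, and
$$F(x)e_i\in\mathbb Rx_i\quad(0\le i\le m),\qquad F(Me_0,\dots,Me_m)=M$$
for every invertible $M$.

Put $\Phi_0=I$. For $\delta'>0$, say that a time $s>q$ has *type $i$* if
$$|U_{s-l}-\Phi_l^{-1}e_i|\le\delta'\qquad\text{for }0\le l\le q.$$
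Each $U_t$ has a positive conditional density, so each type has positive probability. Let $s_i$ be the last time of type $i$ up to $n$. The ergodic theorem gives $s_i/n\to1$. These times are distinct when $\delta'$ is small. Define
$$F_l=F(U_{s_0-l},\dots,U_{s_m-l})\quad(0\le l\le q),\qquad A_l=F_0F_l^{-1}\quad(1\le l\le q).$$
Then $A_l$ maps the line through $X_{s_i-l}$ to the line through $X_{s_i}$. For small $\delta'$, continuity makes $F_l$ close to $\Phi_l^{-1}$, $A_l$ close to $\Phi_l$, and $A_1U_{s_i-1}$ close to $e_i$. This proves (i).

For (ii), let $d_i(x;y)$ be the determinant of $(x_1,\dots,x_m)$ with $x_i$ replaced by $y$. By Cramer's rule,
$$(F(x)^{-1}y)_i=d_i(x;y)/d_i(x;x_0).$$
With $D(x)=\prod_{i=1}^md_i(x;x_0)$, the function
$$g=\det\big(D(x^1)F(x^1)^{-1}y^1,\ \dots,\ D(x^m)F(x^m)^{-1}y^m\big)$$
is therefore a polynomial of degree $m^3$ in $m(m+2)$ vectors. It equals one when $x^j=(e_0,\dots,e_m)$ and $y^j=e_j$ for all $j$.

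For the moment, let $s_0,\dots,s_m,t$ be arbitrary deterministic distinct times in $(q,n]$. Consider the sets $\{s_0-l,\dots,s_m-l,t-l\}$ for $1\le l\le q$. Each meets at most $(m+2)^2$ of them, itself included. Put $J=20m^3(m+4)$. Since $q\ge mJ(m+2)^2$, we can select $mJ$ lags whose sets are pairwise disjoint.

Divide these lags into $J$ groups of size $m$. For a group $(l_1,\dots,l_m)$, evaluate $g$ at
$$x^j=(U_{s_0-l_j},\dots,U_{s_m-l_j}),\qquad y^j=U_{t-l_j}.$$
By Lemmas 5 and 1, the probability that all $J$ values have modulus at most $n^{-1/10}$ is $O(n^{-m-4})$. There are at most $n^{m+2}$ choices of times. So, eventually, every choice has a group with $|g|>n^{-1/10}$.

This applies in particular to the random times $s_i$ constructed above. For them, the factors $D(x^j)$ are bounded and $|\det F_0|$ is bounded below. Hence
$$|\det(A_{l_1}U_{t-l_1},\dots,A_{l_m}U_{t-l_m})|=\frac{|\det F_0|\,|g|}{\prod_j|D(x^j)|}\ge cn^{-1/10}.$$
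By (B.2), $\sigma_t(A)\ge n^{-1/5-o(1)}$, which proves (ii). ∎

We now estimate the likelihood at $\theta_n=(C_0,A_1,\dots,A_q)\in\Theta_{(0,q)}$, with $A$ given by Lemma 7. Put $\Sigma_t=H_t(\theta_n)$ and
$$d_t=\log\det\Sigma_t-\log\det G_t+X_t'\Sigma_t^{-1}X_t-|\varepsilon_t|^2.$$
The log-likelihood ratio is $-\frac12\sum_{t\le n}d_t$. The terms with $t\le q$ stay bounded as $n\to\infty$.

*The selected times.* Let $s=s_i$. By Lemma 7(i),
$$\Sigma_s=C_0+h\,\frac{X_sX_s'}{|X_s|^2},\qquad h=\sum_l|A_lX_{s-l}|^2,\qquad\tfrac14\operatorname{tr}G_{s-1}\le h\le cV_s\operatorname{tr}G_s.$$
Therefore $X_s'\Sigma_s^{-1}X_s\le|X_s|^2/h\le4V_s=o(n)$, and $\log\det\Sigma_s\le2\lambda n+o(n)$. On the other hand, $\log\det G_s=2m\lambda n+o(n)$. Summing over the $m+1$ times gives
$$-\tfrac12\sum_{i=0}^md_{s_i}\ge(m^2-1)\lambda n-o(n).\tag{B.3}$$

*The other times.* For every unit vector $w$,
$$\sum_l\big(w'(A_l-\Phi_l)X_{t-l}\big)^2\le\delta^2qV_t\lambda_{\min}(G_t).\tag{B.4}$$
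Since $S_t\preceq G_t$, the triangle inequality gives $\Sigma_t\preceq C_0+(1+\delta\sqrt{qV_t})^2G_t$. Hence
$$\log\det\Sigma_t-\log\det G_t\le3m\delta qV_t+mR/\lambda_{\min}(G_t).$$

Call $t$ *good* if $\delta qV_t\lambda_{\min}(G_t)\le\lambda_{\min}(S_t)$, and *bad* otherwise. These are stationary events that do not involve $A$. At a good time, (B.4) gives $\Sigma_t\succeq(1-\sqrt\delta)^2S_t$. At a bad time, (B.1) gives $X_t'\Sigma_t^{-1}X_t\le V_t/\sigma_t(A)$.

We bound the sum over the bad times by Cauchy–Schwarz, using Lemmas 6(iii) and 7(ii). The ergodic theorem then yields
$$\limsup_n\frac1n\sum_{t\le n,\ t\notin\{s_i\}}d_t\le3m\delta q\,EV_t+\frac{m+\omega_q}{(1-\sqrt\delta)^2}-m+c\,\big(E[V_t^2\,1\{t\text{ is bad}\}]\big)^{1/2}.$$
Here $c$ does not depend on $\delta$. Since $S_t\succ0$ a.s., the right side tends to $\omega_q$ as $\delta\to0$. Combining this with (B.3), we obtain
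$$\liminf_n\Lambda_n(0,q)/n\ge(m^2-1)\lambda-\omega_q/2\qquad a.s.$$
Theorem 2 follows from Lemma 6(ii), Lemma 2 and the nesting of the parameter sets.

## Appendix C. Proof of Theorem 3

We return to the law $P$, with $\lambda>0$. Call $\theta$ *competitive* if $L_n(\theta)\ge L_n(\theta_0)$. Only competitive parameters matter for the upper bounds.

**Lemma 8.** *Fix $k$. Eventually, every competitive $\theta\in\Theta_k$ satisfies $X_tX_t'\preceq cn\,H_t(\theta)$ for all $t\le n$.*

*Proof.* We have
$$\sum_{t\le n}\ell_t(2H(\theta))=\sum_{t\le n}\ell_t(H(\theta))+\frac14\sum_{t\le n}X_t'H_t(\theta)^{-1}X_t-\frac{mn}2\log2.$$
By Lemma 3 and (A.4), the left side is at most $cn$. The first sum on the right is nonnegative. So $X_t'H_t(\theta)^{-1}X_t\le cn$ for each $t$, which is the assertion. ∎

For $w\ne0$, put $\zeta_t(w)=w'X_t/(w'H_tw)^{1/2}$. For deterministic vectors $w_t$, the variables $\zeta_t(w_t)$ are independent and standard normal.

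**Lemma 9.** *Let $k=(1,k_2)$. There is $c$ with the following property. For every $\eta>0$, eventually every $\theta\in\Theta_k$ with $s_{\min}(B_1)\ge e^{-\eta n}$ satisfies*
$$\log L_n(\theta)-\log L_n(\theta_0)\le c\eta n.$$

*Proof.* Put $x=e^{-\eta n}$, $d=m+m^2$, $J=d+1$ and $h=d(J+2)+1$. Consider the pairs $(w,B)$ with $|w|=1$, $\|B\|\le R$ and $s_{\min}(B)\ge x$. They have a net of mesh $x^{h+J+2}$ with $O(x^{-d(h+J+2)})$ points.

For a fixed pair and $J<t\le n$,
$$P\Big(\max_{1\le j\le J}|\zeta_{t-j}(B'^jw)|\le x^h\Big)\le x^{hJ}.$$
The union over the net and over $t$ has probability $O(nx)$, which is summable. Using (A.4), we find that eventually each net point and each such $t$ have an index $j\le J$ with
$$|w'B^jX_{t-j}|\ge x^{h+J}\lambda_{\min}(H_{t-j})^{1/2}\ge x^{h+J+1}M_t^{1/2}.$$
Moving from a net point to a nearby pair changes the left side by at most $cx^{h+J+2}M_t^{1/2}$. So half of the last bound holds for all pairs.

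If $\theta$ is competitive, Lemma 8 gives
$$w'H_t(\theta)w\ge w'B_1^jH_{t-j}(\theta)B_1'^jw\ge(w'B_1^jX_{t-j})^2/(cn).$$
For $t\le J$, use $H_t(\theta)\succeq R^{-1}I$. It follows that $\Delta_n(\theta,\emptyset)\le c\eta n$ eventually, with $c$ independent of $\eta$. Apply Lemma 3. ∎

**Lemma 10.** *For every $\eta>0$, eventually no $\theta\in\Theta_{(1,1)}$ with $s_{\min}(B_1)<e^{-\eta n}$ is competitive.*

*Proof.* Fix unit vectors $v$ and $w$. For even $t\in[n/2,n]$, the events
$$\{|\zeta_{t-1}(v)|\le n^{-3/4},\ |\zeta_t(w)|\ge2\}$$
are independent, and each has probability at least $cn^{-3/4}$. The probability that none occurs is at most $\exp(-cn^{1/4})$.

On the unit sphere, $\zeta_t$ has Lipschitz constant at most $2\kappa_t^{1/2}|\varepsilon_t|\le n^{o(1)}$. A union bound over a $1/n$-net therefore shows that eventually every pair $(v,w)$ has a time $t\in[n/2,n]$ with
$$|\zeta_{t-1}(v)|\le2n^{-3/4},\qquad|\zeta_t(w)|\ge1.\tag{C.1}$$

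Given $\theta$, choose unit vectors with $|B_1'w|<e^{-\eta n}$ and $A_1'w\in\mathbb Rv$. Let $t$ satisfy (C.1). By (A.5), and then by (A.1), (A.2) and (A.4),
$$w'H_t(\theta)w\le R+R^2(v'X_{t-1})^2+e^{-2\eta n}n^cM_t\le n^{-3/2+o(1)}\lambda_{\min}(H_t).$$
However, $(w'X_t)^2\ge\lambda_{\min}(H_t)$. By Lemma 8, $\theta$ is not competitive. ∎

**Lemma 11.** *Let $m=2$ and fix $l\ge1$. Eventually, for every nonzero $2\times2$ matrix $A$, at most three times $t\in(l,n]$ satisfy*
$$|\det(U_t,AU_{t-l})|\le n^{-97}\|A\|.$$

*Proof.* For distinct $t_1,\dots,t_4\in(l,n]$, consider the linear map
$$A\mapsto\big(\det(U_{t_i},AU_{t_i-l})\big)_{i\le4}.$$
Up to sign, its determinant $g$ is that of the four tensors $U_{t_i}\otimes U_{t_i-l}$. This is a polynomial of degree eight in at most eight of the vectors $U_t$.

The pairs $(t_i-l,t_i)$ form disjoint directed paths with four edges in total. Join these paths end to end, and label the five resulting vertices $e_1,e_1,e_2,e_2,e_1$. The four tensors then form the standard basis. So $|g|=1$ at a point of the unit cube, whatever coincidences occur among the times.

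Lemma 5 gives $P(|g|\le n^{-96})=O(n^{-6})$. Eventually, therefore, $|g|>n^{-96}$ for all quadruples. The entries of the linear maps are at most $n^{o(1)}$, so their smallest singular values are at least $n^{-96-o(1)}$. Four times cannot then all satisfy the stated inequality. ∎

Part (i) of Theorem 3 follows from Lemmas 9 and 10, because $\eta$ is arbitrary.

For (iii), Theorem 2 gives $\Lambda_n(1,k_2)\ge\lambda n$ eventually, when $k_2$ is large. Apply Lemma 9 with $c\eta<\lambda$.

For (ii), let $m=2$ and let $\theta\in\Theta_k$ be competitive. The error terms below are uniform in such $\theta$. Lemma 8 and (A.5) give
$$|X_n|^2\le n^c\big(1+M_n\max_l\|A_l\|^2\big).$$
By (A.4), some lag $l$ must have $\|A_l\|\ge e^{-o(n)}$. Let $T$ be the set of at most three exceptional times that Lemma 11 assigns to $A_l$.

For $t\in(l,n]\setminus T$, Lemma 8 gives
$$2H_t(\theta)\succeq(cn)^{-1}X_tX_t'+A_lX_{t-l}X_{t-l}'A_l'.$$
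The right side has determinant at least $e^{4\lambda t-o(n)}$ and trace at most $cM_t$. Hence $\lambda_{\min}(H_t(\theta))\ge e^{-o(n)}M_t$. The same bound holds for $t\le l$, since $H_t(\theta)\succeq R^{-1}I$. So $\Delta_n(\theta,T)=o(n)$, and by Lemma 3 the times outside $T$ contribute at most $o(n)$ to the gain.

For $t\in T$, the smaller eigenvalue of $H_t(\theta)$ is at least $1/R$, and the larger is at least $|X_t|^2/(cn)$. Therefore
$$\ell_t(H(\theta))\le\tfrac12\log\det H_t-\tfrac12\log\frac{|X_t|^2}{cnR}+\tfrac12|\varepsilon_t|^2\le\lambda n+o(n).$$
Since $|T|\le3$, we conclude that $\Lambda_n(k)\le3\lambda n+o(n)$. This proves Theorem 3.

## References

[1] H. Akaike, A new look at the statistical model identification, *IEEE Trans. Automat. Control* 19 (1974) 716–723.

[2] F. Boussama, F. Fuchs, R. Stelzer, Stationarity and geometric ergodicity of BEKK multivariate GARCH models, *Stochastic Process. Appl.* 121 (2011) 2331–2360.

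[3] Yu. A. Brudnyi, M. I. Ganzburg, On an extremal problem for polynomials in $n$ variables, *Math. USSR Izv.* 7 (1973) 345–356.

[4] N. H. Chan, C. T. Ng, Statistical inference for non-stationary GARCH(p,q) models, *Electron. J. Stat.* 3 (2009) 956–992.

[5] F. Comte, O. Lieberman, Asymptotic theory for multivariate GARCH processes, *J. Multivariate Anal.* 84 (2003) 61–84.

[6] R. F. Engle, K. F. Kroner, Multivariate simultaneous generalized ARCH, *Econometric Theory* 11 (1995) 122–150.

[7] C. Francq, J.-M. Zakoïan, Strict stationarity testing and estimation of explosive and stationary generalized autoregressive conditional heteroscedasticity models, *Econometrica* 80 (2012) 821–861.

[8] H. Furstenberg, Y. Kifer, Random matrix products and measures on projective spaces, *Israel J. Math.* 46 (1983) 12–32.

[9] E. J. Hannan, B. G. Quinn, The determination of the order of an autoregression, *J. Roy. Statist. Soc. B* 41 (1979) 190–195.

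[10] S. T. Jensen, A. Rahbek, Asymptotic inference for nonstationary GARCH, *Econometric Theory* 20 (2004) 1203–1226.

[11] W. Kengne, Strong consistent model selection for general causal time series, arXiv:2008.08778.

[12] W. Kengne, Some asymptotic results for time series model selection, arXiv:2201.13273.

[13] J. Kiefer, J. Wolfowitz, Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters, *Ann. Math. Statist.* 27 (1956) 887–906.

[14] L. Le Cam, Convergence of estimates under dimensionality restrictions, *Ann. Statist.* 1 (1973) 38–53.

[15] M. Matsui, R. S. Pedersen, Characterization of the tail behavior of a class of BEKK processes: a stochastic recurrence equation approach, arXiv:1902.08364.

[16] D. B. Nelson, Stationarity and persistence in the GARCH(1,1) model, *Econometric Theory* 6 (1990) 318–334.

[17] B. Nielsen, Order determination in general vector autoregressions, *IMS Lecture Notes Monogr. Ser.* 52 (2006) 93–112.

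[18] P. A. A. Resende, C. C. Y. Dorea, Model identification using the Efficient Determination Criterion, *J. Multivariate Anal.* 150 (2016) 229–244; arXiv:1409.7441.

[19] M. Sanz, D. Pérez-García, M. M. Wolf, J. I. Cirac, A quantum version of Wielandt's inequality, *IEEE Trans. Inform. Theory* 56 (2010) 4668–4673.

[20] G. Schwarz, Estimating the dimension of a model, *Ann. Statist.* 6 (1978) 461–464.

[21] K. Tanaka, A. Takemura, Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small, *Bernoulli* 12 (2006) 1003–1017.

[22] L. C. Zhao, C. C. Y. Dorea, C. R. Gonçalves, On determination of the order of a Markov chain, *Stat. Inference Stoch. Process.* 4 (2001) 273–282.
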